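# A Short Proof of Mixing in Leung's Model of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Leung (2015) that node statistics in a strategic model of network formation form an α-mixing random field. The hypotheses are his, with the conventions used in his proof made explicit: independent and thin-tailed attributes, component externalities, homophily, diverse positions, and no coordination between isolated societies. The proof introduces one exogenous graph that contains every equilibrium network. The model splits over the components of this graph, and two union bounds show that the components are small. Under Leung's moment and variance conditions, the same construction gives a law of large numbers and a central limit theorem without using limit theorems for random fields.

JEL Codes: C31, C57, D85

Keywords: network formation, multiple equilibria, random fields, α-mixing, coupling

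## 1 Introduction

We revisit the asymptotic theory of Leung (2015) for a single large network $G$ that satisfies

$$G_{ij}=\mathbf 1\{V^n_{ij}(G,W)\geq 0\}\quad\text{for all } i,j\in\mathcal N_n=\{1,\dots,n\}, \tag{1}$$

where $W$ collects the positions and attributes of the nodes. Because the index $V^n_{ij}$ depends on $G$, links are dependent and (1) may have many solutions. Leung's central result, his Theorem 1, is that functions of a node's component are nevertheless α-mixing under seven assumptions, which we recall in Section 2. He then obtains limit theorems from Jenish and Prucha (2009, 2012).

The original proof builds a cut between two distant sets of nodes and conditions on the event that all attributes across the cut are typical. Most of the work lies in showing that the conditional law factorizes. This is done by summing over the possible subnetworks on each side and carrying equilibrium sets, societies and signals through the conditioning.

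We replace that computation with an identity. Join two nodes if they are close or if their attributes are atypical. The resulting graph contains every equilibrium, and a node's statistic is unchanged when all nodes outside its component in this graph are deleted. Distant statistics therefore equal independent random variables unless some component is large. A large component must contain one long edge or two disjoint improbable edges, and each case is a union bound.

The argument gives the same rate and the same dependence on set sizes as the original. It also avoids two steps there that need more than the stated assumptions (Remark 2). Under Leung's moment and variance conditions, it reduces the central limit theorem for network statistics to Lindeberg's theorem.

**Related literature.** Boucher and Mourifié (2017) introduced random-field methods to network formation. The model and assumptions used here are from Leung (2015), as is the observation that diversity forces a long path to cross a wide gap. His is the only earlier proof of the theorem that we know.

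Recomputing a statistic after deleting distant nodes is the idea of stabilization (Penrose and Yukich, 2003). Leung (2019) and Leung and Moon (2026) apply it to strategic network formation using components of an auxiliary graph, and our Lemma A.1 adapts their device. They work with i.i.d. positions and restrict the strength of strategic interactions so that branching-process bounds apply. Their results thus do not cover the present setting. Kuersteiner (2019) and Menzel (2021) prove limit theorems under other dependence conditions.

The alternative between one long edge and two disjoint crossings comes from percolation theory; see Gouéré (2008, Lemma 3.3). It is iterated over scales there, whereas one application suffices here. Approximation by independent blocks goes back to Bernstein (1927).

Section 2 states the assumptions and results, and Section 3 concludes. Appendix A contains the complete proofs.

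**Notation.** We write $\|x\|$ for the supremum norm of a vector, $\|Y\|_3$ for the $L_3$ norm of a random variable, $|A|$ for cardinality, and $A^c=\mathcal N_n\setminus A$. All functions are measurable. The structural parameter is fixed at its true value and suppressed.

## 2 Asymptotics for Network Statistics

Node $i$ has a nonrandom position $\rho_i\in\mathbb R^d$ and a random attribute vector $X_i$. The pair $(i,j)$ has a random attribute vector $\zeta_{ij}$, and $Z_{ij}=(X_i,X_j,\zeta_{ij})$. Let $\delta_{ij}$ be the vector of absolute coordinate differences between $\rho_i$ and $\rho_j$. The distance between $i$ and $j$ is $\|\delta_{ij}\|$, and $\mathcal B_i(r)=\{j\in\mathcal N_n:\|\delta_{ij}\|<r\}$. Put $W_A=((\rho_i,\rho_j,Z_{ij}); i,j\in A)$ and $W=W_{\mathcal N_n}$.

We number the assumptions as in Leung (2015) and omit parts that we do not need.

**Assumption 1.** *$W_A$ and $W_{A'}$ are independent whenever $A\cap A'=\varnothing$.*

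Networks may be directed or undirected, and components ignore direction. For a network $g$, let $g_A$ be its restriction to $A$ and $C_i(g)$ the node set of the component of $i$. A *node statistic* is a real function $\psi^n_i(g,W)$ that depends on its arguments only through $(g_{C_i(g)},W_{C_i(g)})$. We abbreviate $\psi_i=\psi_i^n(G,W)$.

The mixing coefficient is

$$\bar\alpha_{a,a'}(r)=\sup\big|\mathbf P(H\cap H')-\mathbf P(H)\mathbf P(H')\big|.$$

The supremum is over all $n$, all $A,A'\subseteq\mathcal N_n$ at distance at least $r$ with $|A|\le a$ and $|A'|\le a'$, and all $H\in\sigma(\psi_i;i\in A)$ and $H'\in\sigma(\psi_i;i\in A')$.

**Definition 1.** The node statistics form an *α-mixing random field* if $\bar\alpha_{a,a'}(r)\le C(a+a')^\chi\hat\alpha(r)$, where $\hat\alpha(r)=O(r^{-d(2\eta+1)-\kappa})$, for some $C<\infty$, $\eta\ge\max\{\chi,1\}$ and $\kappa>0$.

### 2.1 Latent Index

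**Assumption 2** (Specification). *$V^n_{ij}(g,W)=V_{ij}(\delta_{ij},\mathcal E^n_{ij}(g,W),Z_{ij})$, where the functions $\mathcal E^n_{ij}$ take values in a common set $E$.*

**Assumption 3** (Component Externalities). *$\mathcal E^n_{ij}(g,W)$ depends on its arguments only through $(g_A,W_A)$, where $A=C_i(g)\cup C_j(g)$.*

**Assumption 4.** *There are nonempty sets $\mathcal C_x(r)$ and $\mathcal C_\zeta(r)$, nondecreasing in $r$, with the following properties. Write $\mathcal C(r)=\mathcal C_x(r)\times\mathcal C_x(r)\times\mathcal C_\zeta(r)$.*

*(a) (Tails) For all $n,i,j,r$, both $\mathbf P(X_i\notin\mathcal C_x(r))$ and $\mathbf P(\zeta_{ij}\notin\mathcal C_\zeta(r))$ are at most $\tau(r)$, where $\tau(r)=O(r^{-5d-\varphi})$ for some $\varphi>0$.*

*(b) (Homophily) $\displaystyle\limsup_{\|\delta\|\to\infty}\ \sup_{i,j}\ \sup_{e\in E}\ \sup_{z\in\mathcal C(\|\delta\|)}V_{ij}(\delta,e,z)<0$.*

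By (b), we can fix $r_*>0$ such that

$$V_{ij}(\delta,e,z)<0\quad\text{whenever }\|\delta\|\ge r_*,\ e\in E,\ z\in\mathcal C(\|\delta\|). \tag{2}$$

### 2.2 Diversity

**Assumption 5** (Increasing Domain). *$|\mathcal B_i(1)|$ is bounded uniformly in $n$ and $i$.*

**Assumption 6** (Diversity). *There is a function $\gamma$, with $\gamma(r)\ge r_*$ for all large $r$, such that the following hold.*

*(a) Whenever $\rho_i\ne\rho_j$, there is a set $\Gamma_{ij}$ with $i\in\Gamma_{ij}\subseteq\mathcal B_i(\|\delta_{ij}\|)$ whose distance from $\Gamma_{ij}^c$ is at least $\gamma(\|\delta_{ij}\|)$.*

*(b) For some $\mu,\varphi>0$ and all $r\geq1$, $\gamma(r)^d\tau(\gamma(r))\le\mu r^{-4d-\varphi}$.*

By taking the smaller value, we use the same $\varphi$ in Assumptions 4 and 6.

**Remark 1** (Conventions). The requirements $i\in\Gamma_{ij}$ and $\gamma(r)\ge r_*$ are not displayed in Leung's Assumption 6, but his proof uses both. His Lemma C.3 uses the first, and his Lemmas C.1 and C.2 use $\gamma(r)\to\infty$, which is stronger than the second.

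The theorem is false if either is dropped. Let $\rho_i=i\in\mathbb R$, $V_{ij}=1-|i-j|$, $\zeta_{ij}=0$ and $\tau=0$, and let the $X_i$ be independent fair coins. The unique equilibrium is connected. The attribute of the lowest-numbered node in $i$'s component is then $X_1$ for every $i$, so this node statistic is not mixing. Yet the choice $\Gamma_{ij}=\varnothing$, $\gamma(r)=r/2$ violates only the first requirement, and the choice $\Gamma_{ij}=\{i\}$, $\gamma(r)=\min\{r,1\}/2$ violates only the second.

### 2.3 Selection Mechanism

An *equilibrium* is a network that solves (1). The *isolated societies* are the components of the union of all equilibria, and they form a partition $\mathcal S(W)$ of $\mathcal N_n$.

**Assumption 7** (Selection Mechanism). *The following hold for all large $n$.*

*(a) (Coherence) An equilibrium exists almost surely.*

*(b, c) (Rationalizability, No Coordination) For each $S\subseteq\mathcal N_n$ there are a nonrandom map $\lambda_S$, whose values are networks on $S$, and a random signal $\nu_S$. The signals are mutually independent and independent of $W$. Given $W$, the network $G$ has the same law as*

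$$\bigcup_{S\in\mathcal S(W)}\lambda_S(W_S,\nu_S). \tag{3}$$

Leung lists the signals as $\nu_1,\nu_2,\dots$ and writes $\nu_S$ for the signal of society $S$. We index them by sets, as his proof does. This expresses his stated requirement that a society's choice be unaffected by the attributes and subnetworks of other societies. Assigning i.i.d. signals to the societies in any order determined by $W$ gives the same law.

### 2.4 Main Results

**Theorem 1** (Leung, 2015). *Under Assumptions 1–7, there is $C<\infty$ such that, for all $a,a'\ge1$ and $r>0$,*

$$\bar\alpha_{a,a'}(r)\le C\min\{a,a'\}\,r^{-3d-\varphi}.$$

*In particular, the node statistics form an α-mixing random field with $\chi=\eta=1$ and $\kappa=\varphi$.*

The exponent arises as follows. Dependence travels only along paths of potential links. Among the $O(r^d)$ nodes near a given node, a potential link of length at least $r$ appears with probability $O(r^{-3d-\varphi})$. Without such a link, a path that travels a distance $4r$ must cross two of the gaps supplied by diversity, using disjoint pairs of nodes. Each crossing has $O(r^{2d})$ possible locations, each of probability $O(r^{-4d-\varphi})$. By independence, two crossings have probability $O(r^{-4d-2\varphi})$.

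**Remark 2** (Comparison). The proof of Leung's Lemma C.3 uses that attributes on the two sides of a cut remain independent after conditioning on the pair attributes across it. Assumption 1 does not ensure this. It permits $\zeta_{kl}=X_k+X_l$ with independent normal $X_k$, and conditioning on $|X_k|,|X_l|,|\zeta_{kl}|\le t$ then makes $X_k$ and $X_l$ dependent. Also, the proof of his Lemma C.2 compares values of $\tau$ by taking $\lim\tau(r)r^{5d+\varphi}$ to be positive, although his Assumption 4 allows it to be zero. Our proof uses no conditioning and only upper bounds on $\tau$.

**Theorem 2.** *Suppose that Assumptions 1–7 hold. Let $c_i^n$ be positive constants, $M_n=\max_ic_i^n$ and $\sigma_n^2=\operatorname{Var}(\sum_i\psi_i)$. Suppose also that*

*(a) the variables $|\psi_i/c_i^n|^3$ are uniformly integrable over $n$ and $i$, and*

*(b) $\liminf_n\sigma_n^2/(nM_n^2)>0$.*

*Then*

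$$\frac1{nM_n}\sum_i(\psi_i-\mathbf E\psi_i)\xrightarrow{L_2}0\qquad\text{and}\qquad\frac1{\sigma_n}\sum_i(\psi_i-\mathbf E\psi_i)\xrightarrow{d}N(0,1).$$

Leung's Theorem 2 takes α-mixing as its hypothesis and is quoted from Jenish and Prucha. We do not reprove their results for general mixing fields. Theorem 2 above is the conclusion for the network model, which we prove directly.

## 3 Conclusion

Mixing in Leung's model rests on two separate facts. Component externalities and the absence of coordination make the model split over the components of an exogenous graph. Homophily, thin tails and diversity make those components small. Diversity also partitions the nodes into nonrandom blocks that rarely interact, so that the central limit theorem reduces to the one for many independent networks.

## A Appendix: Proofs of Main Results

All $O(\cdot)$ bounds and thresholds for "large $r$" are uniform in $n$ and in the nodes. The finitely many $n$ excluded by Assumption 7 have no nodes at distance $r$ or more once $r$ is large, so we ignore them. The theorems concern only the law of $(G,W)$, so we take $G$ equal to (3).

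For $B\subseteq\mathcal N_n$, let $\mathcal F_B$ be generated by $W_B$ and the signals $\nu_S$ with $S\subseteq B$. By Assumptions 1 and 7, disjoint sets have independent σ-algebras. By induction, this holds for any number of disjoint sets.

Covering a ball by cubes of side $1/2$ and using Assumption 5 gives $|\mathcal B_i(r)|=O(r^d)$ for $r\ge1$. Hence, for fixed $b>d$,

$$\sum_{j:\|\delta_{ij}\|\ge r}\|\delta_{ij}\|^{-b}\le\sum_{m\ge0}|\mathcal B_i(2^{m+1}r)|\,(2^mr)^{-b}=O(r^{d-b}). \tag{4}$$

Define an undirected graph $D$ on $\mathcal N_n$ by making $\{k,l\}$ an *edge* if $\|\delta_{kl}\|<r_*$, or if $Z_{kl}$ or $Z_{lk}$ lies outside $\mathcal C(\|\delta_{kl}\|)$. This event is determined by $W_{\{k,l\}}$. Since $\mathcal C$ is nondecreasing, its probability $p_{kl}$ satisfies

$$p_{kl}\le4\tau(t)\quad\text{whenever }r_*\le t\le\|\delta_{kl}\|. \tag{5}$$

Let $D_i$ be the node set of the component of $i$ in $D$. Call random variables $(Y_i;i\in\mathcal N_n)$ *local* if, whenever $i\in B\subseteq\mathcal N_n$, some $\mathcal F_B$-measurable variable $Y_i(B)$ equals $Y_i$ almost surely on the event $\{D_i\subseteq B\}$.

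**Lemma A.1.** *Under Assumptions 2, 3, 4 and 7, node statistics are local.*

**Proof.** For $K\subseteq\mathcal N_n$, regard a network on $K$ as a network on $\mathcal N_n$ in which all other nodes are isolated. Let $\mathcal G_K$ be the set of networks on $K$ that satisfy (1) for all $i,j\in K$. Let $\mathcal S_K$ be the partition of $K$ into the components of their union, with singletons if $\mathcal G_K$ is empty. Set

$$G(K)=\bigcup_{S\in\mathcal S_K}\lambda_S(W_S,\nu_S),$$

so that $G(\mathcal N_n)=G$. By Assumptions 2 and 3, $\mathcal G_K$ is determined by $W_K$. Thus $G(K)$ is $\mathcal F_K$-measurable, and so is $\psi_i^n(G(K),W)$ for $i\in K$. Define

$$\psi_i(B)=\psi_i^n(G(K),W),\quad\text{where $K$ is the component of $i$ in $D$ restricted to $B$.} \tag{6}$$

This $K$ is a subset of $B$ determined by $W_B$, so $\psi_i(B)$ is $\mathcal F_B$-measurable.

Now fix an outcome at which an equilibrium exists and $D_i\subseteq B$. Then $K=D_i$, so no edge of $D$ joins $K$ to $K^c$. By (2), every pair across this cut has a negative index, whatever the network. A network is therefore an equilibrium exactly when it has no link across the cut and satisfies (1) on each side. By Assumption 3, this says

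$$\mathcal G_{\mathcal N_n}=\{g\cup g':g\in\mathcal G_K,\ g'\in\mathcal G_{K^c}\}.$$

Both factors are nonempty, so $\mathcal S_{\mathcal N_n}=\mathcal S_K\cup\mathcal S_{K^c}$ and $G=G(K)\cup G(K^c)$. Hence $i$ has the same component, with the same links, in $G$ and in $G(K)$. This gives $\psi_i=\psi_i(B)$. ∎

The next lemma shows that the components of $D$ are small. Given $r$, call a pair $\{k,l\}$ *rare* if $p_{kl}\le q$, where $q=4\mu r_*^{-d}r^{-4d-\varphi}$. Being rare is a nonrandom property. Define the events

$$\begin{aligned}
\mathsf L_i&=\{\text{some edge of $D$ of length at least $r$ has an endpoint in }\mathcal B_i(8r)\},\\
\mathsf F_i&=\{D_j\not\subseteq\mathcal B_j(4r)\text{ for some }j\in\mathcal B_i(4r)\}.
\end{aligned}$$

**Lemma A.2.** *Under Assumptions 1, 4, 5 and 6, the following hold for large $r$.*

*(a) Any sequence of nodes whose ends are at distance at least $r$ has two consecutive terms that form a rare pair.*

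*(b) $\mathbf P(\mathsf L_i)$ and $\mathbf P(\mathsf F_i)$ are $O(r^{-3d-\varphi})$.*

**Proof.** (a) Let the ends be $u$ and $v$, at distance $s\ge r$. The sequence starts in $\Gamma_{uv}$ and ends outside it, so some consecutive terms $k,l$ satisfy $\|\delta_{kl}\|\ge\gamma(s)\ge r_*$. By (5) and Assumption 6(b), $p_{kl}\le4\tau(\gamma(s))\le q$.

(b) By (5), Assumption 4(a) and (4),

$$\mathbf P(\mathsf L_i)\le\sum_{k\in\mathcal B_i(8r)}\ \sum_{l:\|\delta_{kl}\|\ge r}4\tau(\|\delta_{kl}\|)=O(r^d\cdot r^{-4d-\varphi}).$$

On $\mathsf F_i\setminus\mathsf L_i$, take a path in $D$ from some $j\in\mathcal B_i(4r)$, stopped at its first node $j'$ outside $\mathcal B_j(4r)$. Each of its edges has an endpoint in $\mathcal B_i(8r)$ and so is shorter than $r$. In particular, the path lies in $\mathcal B_i(9r)$.

Follow the path from $j$ to the first node outside $\mathcal B_j(r)$, and backward from $j'$ to the first node outside $\mathcal B_{j'}(r)$. These two pieces lie in the disjoint balls $\mathcal B_j(2r)$ and $\mathcal B_{j'}(2r)$, and (a) applies to each. Thus two disjoint rare pairs in $\mathcal B_i(9r)$ are both edges of $D$. For any two fixed disjoint pairs, these events are independent by Assumption 1. Therefore

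$$\mathbf P(\mathsf F_i\setminus\mathsf L_i)\le|\mathcal B_i(9r)|^4q^2=O(r^{-4d-2\varphi}).\qquad∎$$

**Proof of Theorem 1.** Let $r$ be large, and let $A$ and $A'$ be at distance at least $8r$, with $|A|\le|A'|$. Put

$$B=\bigcup_{i\in A}\mathcal B_i(4r),\qquad\mathsf F=\bigcup_{i\in A}\mathsf F_i.$$

Outside $\mathsf F$, we have $D_j\subseteq\mathcal B_j(4r)$ for every $j\in B$. This gives $D_i\subseteq B$ for $i\in A$. Since $A'$ is at distance more than $4r$ from $B$, it also gives $D_l\subseteq B^c$ for $l\in A'$.

Take $H=\{(\psi_i)_{i\in A}\in J\}$ and $H'=\{(\psi_l)_{l\in A'}\in J'\}$ with $J,J'$ Borel. The events

$$\tilde H=\{(\psi_i(B))_{i\in A}\in J\}\in\mathcal F_B,\qquad\tilde H'=\{(\psi_l(B^c))_{l\in A'}\in J'\}\in\mathcal F_{B^c}$$

are independent. By Lemma A.1, they agree with $H$ and $H'$ almost surely outside $\mathsf F$. Substituting them changes each of $\mathbf P(H\cap H')$, $\mathbf P(H)$ and $\mathbf P(H')$ by at most $\mathbf P(\mathsf F)$. By Lemma A.2(b),

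$$|\mathbf P(H\cap H')-\mathbf P(H)\mathbf P(H')|\le3\mathbf P(\mathsf F)=O(|A|\,r^{-3d-\varphi}).$$

This proves the bound at large distances. Since $\bar\alpha_{a,a'}\le1$, enlarging $C$ covers the remaining ones. ∎

**Proof of Theorem 2.** Dividing the statistics by $M_n$, we may assume that $M_n=1$. Then the $|\psi_i|^3$ are uniformly integrable and $\liminf_n\sigma_n^2/n>0$.

We use the covariance inequality of Davydov (1968): if $\sigma(Y)$ and $\sigma(Y')$ have mixing coefficient $\alpha$, then $|\operatorname{Cov}(Y,Y')|\le C_0\alpha^{1/3}\|Y\|_3\|Y'\|_3$ for an absolute constant $C_0$. The proof of Theorem 1 applies, with the same constant, to any local variables $(Y_i)$. Combining it with this inequality and (4) for $b=d+\varphi/3$ gives

$$\operatorname{Var}\Big(\sum_iY_i\Big)=O\Big(n\max_i\|Y_i\|_3^2\Big), \tag{7}$$

uniformly over local $(Y_i)$. Taking $Y_i=\psi_i$ proves the law of large numbers.

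For the central limit theorem, set $r=n^{1/(4d)}$. Consider the nonrandom graph formed by the pairs that are not rare. Call its components *blocks*, and let $Q_i$ be the block of $i$. By Lemma A.2(a), $Q_i\subseteq\mathcal B_i(r)$, so $|Q_i|=O(n^{1/4})$. An edge of $D$ that leaves $Q_i$ is a rare pair, and it either has length at least $r$ or lies in $\mathcal B_i(2r)$. Hence

$$\mathbf P(D_i\not\subseteq Q_i)\le\mathbf P(\mathsf L_i)+|\mathcal B_i(2r)|^2q=O(n^{-1/2}).$$

Let $T(x)=x\mathbf 1\{|x|\le\log n\}$ and $U_i=T(\psi_i(Q_i))$. By Lemma A.1 and uniform integrability,

$$\|\psi_i-U_i\|_3\le\|\psi_i-T(\psi_i)\|_3+2(\log n)\,\mathbf P(D_i\not\subseteq Q_i)^{1/3}\to0$$

uniformly in $i$. The variables $\psi_i-U_i$ are local, because (6) gives $\psi_i(Q_i)=\psi_i(Q_i\cap B)$ on $\{D_i\subseteq B\}$. By (7),

$$\operatorname{Var}\Big(\sum_i(\psi_i-U_i)\Big)=o(\sigma_n^2).$$

It thus suffices to prove the limit for $\sum_i(U_i-\mathbf EU_i)$, whose variance is $\sigma_n^2(1+o(1))$. The part of this sum over a block $Q$ is $\mathcal F_Q$-measurable, so the block sums are independent. Each is bounded in absolute value by $O(n^{1/4}\log n)=o(\sigma_n)$. Lindeberg's condition therefore holds, and his central limit theorem completes the proof. ∎
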